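# A Sharp Sparsity Threshold for Phase Retrieval from Downsampled Short-Time Fourier Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparse a signal must be to guarantee recovery from the magnitude of its short-time Fourier transform (STFT). The signal has length $N$, the hop $L\ge2$ divides $N$, and the window length satisfies $2L\le W\le (N+1)/2$. Recovery is up to one phase for each group of nonzero samples linked by the window. Let $s=\lfloor W/L\rfloor$. For every window, some signal with at most $s$ nonzero samples cannot be recovered. Conversely, every strictly log-concave window determines all signals with fewer than $s$ nonzero samples, and a polynomial-time algorithm finds them from exact data. We then treat an arbitrary fixed dictionary. Almost every complex window distinguishes all $k$-sparse signals that vanish on some short-time section if $k<s$, and all $k$-sparse signals if $k<s/8$.

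## I. Introduction

Recovering a signal from its STFT magnitude is a basic task in speech processing, ptychography and the measurement of laser pulses. In practice the window usually advances by a hop of $L>1$ samples. Here we study the effect of this downsampling on sparse signals.

Eldar, Sidorenko, Mixon, Barel and Cohen [1] proved uniqueness for nonvanishing signals when $L=1$, under conditions on the window. They also found two obstacles for sparse signals. Pieces that never share a window have independent phases, and a square window with $L>1$ may fail to locate a short segment. Their simulations nevertheless recover signals that are sparse in a random basis, and they ask which sparsity levels and bases permit recovery.

The guarantees known to us leave the worst-case form of this question open. Nawab, Quatieri and Lim [2] limit the runs of zeros and require the first $L$ samples to be known. Jaganathan, Eldar and Hassibi [3] treat almost all signals with fewer than $\min\{W-L,L\}$ consecutive zeros, and [6] also concerns generic signals. Conditions that cover all signals, or all signals without long gaps, are available for $L=1$ [4], [5]. Bojarovska and Flinth [4] also recover all $k$-sparse signals from $O(k^3)$ selected measurements when $N$ is prime. In continuous time, Grohs and Liehr [7] showed that no window determines all of $L^2(\mathbb R)$ from equally spaced sections.

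We show that the threshold is $s=\lfloor W/L\rfloor$. Below it, a Gaussian or Hann window leaves only the independent phases noted in [1]. At sparsity $s$, every window has a further ambiguity. Our example is a discrete, sparse version of the reflection construction in [7], and our first theorem shows that no sparser example works for all windows. We then prove that, for signals that vanish on a section, sparsity $k<s$ suffices in *every* dictionary for almost every window. This includes the zero-padded signals of [2], [3]. Without an empty section, we obtain the same conclusion for $k<s/8$.

## II. Phase Retrieval from Downsampled STFT Measurements

### A. The STFT

Throughout, $L\ge2$, $N=ML$, $N\ge 2W-1$ and $s=\lfloor W/L\rfloor\ge2$. Signals are complex $N$-periodic sequences, and $\|x\|_0$ counts the nonzero samples in one period. A window consists of taps $w[0],\dots,w[W-1]$, with $w[t]=0$ for all other integers $t$. Put $w_m[n]=w[n-mL]$. The $m$th *section* is $I_m=[mL,mL+W-1]$, and the STFT is
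$$X_w(m,\nu)=\sum_{n\in I_m}x[n]\,w_m[n]\,e^{-j2\pi\nu n/N},\qquad 0\le\nu<N .$$
This is the transform of [1], with the window read backwards. Since $N\ge2W-1$, knowing $|X_w|$ is the same as knowing the autocorrelations
$$r_m[d]=\sum_n w_m[n+d]\,\overline{w_m[n]}\;x[n+d]\,\overline{x[n]},\qquad 0\le d<W. \tag{1}$$

Two signals *match* on $I_m$ if $y=cx$ there for some $|c|=1$. They are *equivalent* if they match on every section. No window of length $W$ distinguishes equivalent signals, which is the obstacle behind [1, Theorem 2].

To describe equivalence, join two nonzero samples of $x$ when they share a section. A signal is equivalent to $x$ exactly when it differs from $x$ by one phase on each component of this graph. If the graph is connected, only a global phase remains. We say that $x$ is *determined* if every signal with the same STFT magnitude, sparse or not, is equivalent to $x$.

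### B. Sparsity in the Identity Basis

Call a window *admissible* if its $W$ taps are nonzero and, for each $d\ge0$, the numbers
$$\kappa_d(t)=\frac{w[t+d-L]\,\overline{w[t-L]}}{w[t+d]\,\overline{w[t]}},\qquad L\le t\le W-1-d,$$
are distinct. If $\log|w[t]|$ is strictly concave, then $|\kappa_d(t)|$ increases strictly with $t$, so the window is admissible. This covers truncated Gaussians and the Hann window $w[t]=\sin^2(\pi(t+1)/(W+1))$. The inadmissible windows lie in a proper real algebraic set.

**Theorem 1.** *For an admissible window, a signal $x$ is determined provided*

*(i) each section contains fewer than $s$ nonzero samples of $x$, and*

*(ii) $x$ vanishes on some section, or $\|x\|_0<N/(2L)$.*

*In particular, every $x$ with $\|x\|_0<s$ is determined.*

*Proof.* The last claim follows from the first because $s-1<N/(2L)$.

Let $y$ have the same STFT magnitude as $x$. Each signal vanishes on $I_m$ exactly when $r_m[0]=0$. Otherwise, let $f_m$ and $l_m$ be the first and last nonzero positions of $x$ in $I_m$. Their distance $\Delta_m$ is the largest $d$ with $r_m[d]\ne0$, so it is the same for $y$.

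We call the passage from $I_m$ to $I_{m+1}$ *move* $m$. It is *quiet* for a signal if both sections contain the same nonempty set of its nonzero samples.

*Step 1: A quiet move reveals its sections.* Suppose move $m$ is quiet for $x$, and drop the subscripts on $f,l,\Delta$. Then
$$r_{m+1}[\Delta]/r_m[\Delta]=\kappa_\Delta(f-mL),$$
which identifies $f$, and hence $l$. Put $P(n,n')=x[n]\overline{x[n']}$. The value $r_m[\Delta]$ gives $P(l,f)\neq0$.

Now take $d=\Delta-1,\dots,0$ in turn. For $f<n<l-d$, the entry
$$P(n+d,n)=\frac{P(n+d,f)\,P(l,n)}{P(l,f)}$$
is known from larger lags. Thus $r_m[d]$ and $r_{m+1}[d]$ give two linear equations for the remaining entries $P(f+d,f)$ and $P(l,l-d)$. Their determinant is a nonzero multiple of $\kappa_d(l-d-mL)-\kappa_d(f-mL)\ne0$.

We obtain $P$ on $[f,l]^2$, and so $x$ on both sections up to a phase. In particular, if move $m$ is quiet for both $x$ and $y$, then they match on $I_m$.

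*Step 2: Extension by $L$ samples.* This is the extrapolation idea of [2]. Let $b=mL+W-L$, and suppose $x$ is known on the overlap $I_{m-1}\cap I_m=[mL,b-1]$. Assume that
$$f=f_m<b\quad\text{and}\quad f+l<2b,\qquad\text{where } l=f+\Delta_m . \tag{2}$$
The samples of $I_m$ after $l$ vanish, so we are done if $l<b$. Otherwise take $i=0,\dots,l-b$ in turn. The sum $r_m[\Delta_m-i]$ pairs samples in $[f,f+i]$ with samples in $[l-i,l]$. Since $f+i<b$, its only unknown is $x[l-i]$, whose coefficient is nonzero. This gives $x$ on $I_m$.

*Step 3: A match propagates.* Suppose $x$ and $y$ match on $I_{m-1}$, and rotate $y$ so that they are equal there. If $r_m[0]=0$ or (2) holds, they are equal on $I_m$. Two cases remain:

- Both signals vanish on $[mL,b-1]$. Put $h=s-1$.
- Both have the same first position $f<b$, and $f+l\ge2b$. Then $l>f$ and $f\ge 2b-l>b-L$. Put $h=s-2$.

In either case $I_m$ contains at least $s-h$ nonzero samples of $x$. Since $b\ge(m+s-1)L$, no nonzero sample of either signal leaves during the moves $m,\dots,m+h-1$. Such a move $i$ is therefore quiet, for either signal, exactly when $\Delta_{i+1}=\Delta_i$.

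If none of these moves were quiet, $I_{m+h}$ would contain at least $s$ nonzero samples of $x$, contrary to (i). So some move $i$ is quiet for both signals, and they match on $I_i$ by Step 1. Both vanish on $I_m\setminus I_i$, so they match on $I_m$.

*Step 4: Some section matches.* This is clear if $x$ vanishes on a section. Otherwise $2\|x\|_0<M$. Let $\gamma_m\in\{0,1,2\}$ count how many of $f_m,l_m$ change in move $m$. The first changes only when a nonzero sample leaves, and the second only when one enters. Hence
$$\sum_{m=0}^{M-1}\gamma_m\le2\|x\|_0<M. \tag{3}$$

Let $f'_m,l'_m$ be the corresponding positions for $y$. All four sequences are nondecreasing, and the offset $\theta_m=f'_m-f_m=l'_m-l_m$ is $M$-periodic. Suppose no section matches.

If $\gamma_m=0$, the move is quiet for $x$, and so by Step 1 it is not quiet for $y$. As $\Delta_{m+1}=\Delta_m$, both $f'_m$ and $l'_m$ change. Thus $f'_m<(m+1)L\le f_m$ and $l'_{m+1}\ge mL+W>l_{m+1}$, which gives $\theta_m<0<\theta_{m+1}$.

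If $\theta_m\ge0>\theta_{m+1}$, then $f_{m+1}>f'_{m+1}\ge f'_m\ge f_m$, and likewise $l_{m+1}>l_m$. Hence $\gamma_m=2$.

Let $\chi_m$ be $1$ when $\theta_m\ge0$ and $0$ otherwise. The two observations give $\gamma_m\ge1+\chi_m-\chi_{m+1}$ for all $m$. Summing over a period contradicts (3). So some section matches, and by Step 3 all do. ∎

The square window is not admissible, and [1] shows that it can fail on a single impulse. One might hope that a better window would also improve on Theorem 1. The next theorem rules this out.

**Theorem 2.** *For every window there are inequivalent signals $x,y$ with the same STFT magnitude, supported in a common interval of length $W$ in each period, such that*
$$\|x\|_0\le s,\qquad \|y\|_0\le\lfloor (W+1)/L\rfloor .$$

*Proof.* If the taps vanish on a whole residue class modulo $L$, take $x$ to be an impulse in that class and $y=0$.

Otherwise let $v[n]=\overline{w[-3-n]}$. Let $x$ be the restriction of $v$ to $n\equiv-2$, and $y$ its restriction to $n\equiv-1\pmod L$. These sequences are nonzero and have disjoint supports. They use the taps with $t\equiv-1$ and $t\equiv-2$ respectively, which gives the stated counts.

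The reflection $n\mapsto mL-3-n$ exchanges the two residue classes and conjugates the product
$$w_m[n]\,v[n]=w[n-mL]\,\overline{w[-3-n]}.$$
Hence $w_my$ is a conjugate reflection of $w_mx$, and their Fourier magnitudes agree for every $m$.

Finally, periodize both sequences. Since $N\ge2W-1$, no section meets two copies of the supporting interval, so the magnitudes still agree. ∎

Thus the largest $k$ for which some window determines every $k$-sparse signal is exactly $s-1$.

Condition (ii) of Theorem 1 is also sharp for symmetric windows. Suppose $w[W-1-t]=\overline{w[t]}$, $M$ is even and $s\ge3$. Choose $a\in\{0,1\}$ with $2a\not\equiv W-1\pmod{2L}$. Let $x$ and $y$ be the indicators of $a+2L\mathbb Z$ and $W-1-a+2L\mathbb Z$. Reflection about the center of any section exchanges them, so their STFT magnitudes agree. They have disjoint supports, satisfy (i), and have exactly $N/(2L)$ nonzero samples.

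### C. Sparsity in an Arbitrary Dictionary

Let $\mathbf D$ be any complex matrix with $N$ rows. A signal is $k$-sparse in $\mathbf D$ if it is a combination of at most $k$ columns. We make no assumption on the coherence or independence of the columns.

**Theorem 3.** *Fix $\mathbf D$. For almost every window $w\in\mathbb C^W$, any two signals $x,y$ that are $k$-sparse in $\mathbf D$ and have the same STFT magnitude are equivalent, provided*

*(i) $k<s$ and $x$ vanishes on some section, or*

*(ii) $k<s/8$.*

We show that an ambiguous pair imposes many independent conditions on the window, and then count dimensions as in [10], [11]. The use of the outermost nonzero diagonal of a rank-two matrix follows [8], [9].

*Proof.* We consider only admissible windows for which, for every $e\ge1$, the ratios $u(t)=w[t+e]/w[t]$ satisfy
$$u(t)\,u(t+\sigma+\tau)\ne u(t+\sigma)\,u(t+\tau) \tag{4}$$
whenever $\sigma,\tau\ge1$ and all tap indices lie in $[0,W-1]$. The largest index occurs only once in (4), so almost every window qualifies.

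Let $x,y$ be inequivalent signals with the same STFT magnitude. Put $\mathbf a_n=(x[n],y[n])$, $U=\{n:\mathbf a_n\ne0\}$ and
$$H(n,n')=x[n]\overline{x[n']}-y[n]\overline{y[n']}.$$
This is a nondegenerate Hermitian form on $\mathbb C^2$ evaluated at $\mathbf a_n,\mathbf a_{n'}$. Orthogonality below refers to this form. Call a section *bad* if the signals do not match on it, that is, if $H$ does not vanish on $I_m\times I_m$. By (1),
$$E_m[d]:=\sum_n w_m[n+d]\,\overline{w_m[n]}\,H(n+d,n)=0\quad\text{for all }m,d.$$
With $x,y$ fixed, let $\rho$ be the real rank of the Jacobian of these equations with respect to the taps.

*Step 1: The ends of a bad section.* Let $I_m$ be bad, and let $f,l$ now denote the first and last points of $U\cap I_m$. Take the largest $d$ for which $H(n+d,n)\ne0$ with $n,n+d\in I_m$. Since $E_m[d]=0$, there are at least two such $n$. Let $n'<n''$ be any two.

The $2\times2$ submatrix of $H$ with rows $n'+d,n''+d$ and columns $n',n''$ is triangular and invertible. So $\{\mathbf a_{n'},\mathbf a_{n''}\}$ and $\{\mathbf a_{n'+d},\mathbf a_{n''+d}\}$ are bases of $\mathbb C^2$. For $n<n'$ in $I_m$, the vector $\mathbf a_n$ is orthogonal to the second basis and must vanish. Thus $n'=f$, and similarly $n''+d=l$.

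With $e=n''-f\ge1$, the equation $E_m[d]=0$ therefore has exactly two nonzero terms:
$$w_m[l-e]\,\overline{w_m[f]}\,H(l-e,f)+w_m[l]\,\overline{w_m[f+e]}\,H(l,f+e)=0. \tag{5}$$
Also $H(l,f)=0$, so each of $\mathbf a_f,\mathbf a_l$ spans the orthogonal complement of the other. By maximality of $d$, within $I_m$:

- $f+e$ is the first $n$ with $H(l,n)\ne0$, or equivalently with $\mathbf a_n\notin\mathbb C\mathbf a_f$;
- $l-e$ is the last $n$ with $H(n,f)\ne0$, or equivalently with $\mathbf a_n\notin\mathbb C\mathbf a_l$.

*Step 2: Two consecutive bad sections.* Suppose $I_{m-1}$ and $I_m$ are bad and have the same $f$. By Step 1 they have the same $e$. If they also had the same $l$, their equations (5) would give $\kappa_d(t)=\kappa_d(t+e)$ for $t=f-(m-1)L$, contrary to admissibility.

So $l$ increases, and with it the last index $l-e$ at which $H(\cdot,f)\ne0$. Hence the new points $l-e$ and $l$ both lie beyond $I_{m-1}$. By the mirror argument, if the two sections have the same $l$, then at least two points of $U$ leave.

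*Step 3: The start of a run of bad sections.* Suppose some section is not bad, as is the case under (i). After a translation, $I_{-1}$ is not bad and $I_0$ is bad. Let $f,e,l_0$ belong to $I_0$, and put $b=W-L\ge(s-1)L$.

*Case A: $f\ge b$.* Then $e\le l_0-f<L$. Put $h=s-1$.

*Case B: $f<b$.* Since $H$ vanishes on $[0,b-1]^2$, we have $H(f,f)=0$. The orthogonal complement of $\mathbf a_f$ is thus $\mathbb C\mathbf a_f$. It follows that $H(f+e,f)\ne0$ and
$$b\le f+e\le l_0-e .$$
Hence $e\le l_0-b<L$ and $f>b-L$. Put $h=s-2$.

In both cases $I_0,\dots,I_h$ contain $U\cap I_0$. They are all bad and share $f$ and $e$. Let $l_i$ be the last point of $U\cap I_i$, and put $n_i=l_i-e$. Steps 1 and 2 give
$$n_0<n_1<\dots<n_h,\qquad H(n_i,f)\ne0,\qquad H(n_i+e,f+e)\ne0,$$
and $n_i>f+e$ for $i\ge1$.

*Step 4: The rank along this run.* Let $\rho_i$ be the real rank of the derivative of $E_i$ with respect to the two taps $w_i[f]$ and $w_i[f+e]$. Since $e<L$, their indices are smaller than $f-(i-1)L$, so they do not occur in $E_0,\dots,E_{i-1}$. This part of the Jacobian is block triangular, and $\rho\ge\rho_0+\dots+\rho_h$.

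Perturb the two taps by $\bar\alpha$ and $\bar\beta$. The derivative of $E_i[d]$ is $\Psi_d+\overline{\Psi_{-d}}$, where
$$\Psi_{n-f}=\alpha\,w_i[n]\,H(n,f)+\beta\,w_i[n+e]\,H(n+e,f+e). \tag{6}$$
Here $\Psi_d=0$ for $d<-e$. If $(\alpha,\beta)$ is in the kernel, then (6) therefore vanishes for all $n>f+e$, and in particular at $n_1,\dots,n_i$. For $i\ge1$, the equation at $n_1$ confines the kernel to a complex line, whose nonzero points have $\alpha\beta\ne0$. Thus $\rho_i\ge2$.

If (6) vanishes at $n_p$ and $n_q$, where $p<q\le i$ and $\alpha\beta\ne0$, then
$$\frac{u(n_p-iL)}{u(n_q-iL)}=\frac{H(n_p,f)\,H(n_q+e,f+e)}{H(n_q,f)\,H(n_p+e,f+e)} .$$
The right side does not depend on $i$. By (4), for fixed $p,q$ this holds for at most one $i$. Taking $(p,q)=(1,2)$ shows that at most one $i\ge2$ has $\rho_i<4$.

If $i\ge1$ and $\rho_i=2$, the kernel is the whole complex line. Applying the kernel condition to both $(\alpha,\beta)$ and $(j\alpha,j\beta)$ gives $\Psi\equiv0$. Taking $(p,q)=(0,1)$ shows that this happens for at most one $i$. In Case B it never happens, since $\Psi_{-e}=\beta\,w_i[f]H(f,f+e)\ne0$. Therefore
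$$\sum_{i=1}^h\rho_i\ge\begin{cases}4h-3&\text{in Case A},\\ 4h-2&\text{in Case B}.\end{cases}$$

The tap $w_0[f]$ occurs only in the first term of (5), so $\rho_0\ge1$. In Case A we conclude that
$$\rho\ge4s-6. \tag{7}$$

In Case B we have $l_0-e>f$, so that term is a nonzero multiple of $\overline{w_0[f]}$ and $\rho_0\ge2$. Moreover, $I_{s-1}$ contains $f+e$ and $l_0$, and $H(l_0,f+e)\ne0$. Hence $E_{s-1}$ has a nonzero derivative with respect to $w_{s-1}[f+e]$. This tap does not occur in $E_0,\dots,E_{s-2}$, so it adds one to the rank. In Case B, then,
$$\rho\ge4s-7\qquad\text{and}\qquad |x[f]|=|y[f]|\ne0. \tag{8}$$

*Step 5: The rank when every section is bad.* In each move, at least two points of $U$ enter or leave. This is clear if both ends change, and otherwise follows from Step 2. Hence $U$ has at least $M$ points per period. Each point lies in at least $s$ sections, so some section $I_m$ contains at least $s$ points of $U$.

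For $n\in U\cap I_m$, Step 1 shows that the first $n'\in I_m$ with $H(n,n')\ne0$ is $f$ or $f+e$, and the last is $l$ or $l-e$. Let $\lambda(n)$ be the largest distance from $n$ to such an $n'$. Then
$$n\in\{f+\lambda(n),\ f+e+\lambda(n),\ l-\lambda(n),\ l-e-\lambda(n)\},$$
so $\lambda$ takes at least $s/4$ values. Select one $n$ for each value.

The tap $w_m[n]$ does not occur in $E_m[d]$ for $d>\lambda(n)$, which again gives a block triangular submatrix. At $d=\lambda(n)$, the derivative in a direction $\delta$ is
$$\delta\,\overline{w_m[n-d]}\,H(n,n-d)+\bar\delta\,w_m[n+d]\,H(n+d,n).$$
This has real rank two if exactly one coefficient is nonzero, and rank at least one if both are. The latter requires $2d\in\{l-f,\ l-f-e,\ l-f-2e\}$. Hence
$$\rho\ge s/2-3. \tag{9}$$

*Step 6: Counting dimensions.* We use a standard consequence of Hardt's triviality theorem [12, Sec. 9.3]. If all nonempty fibers of a projection of a semialgebraic set have dimension at most (at least) $p$, then the set has dimension at most (at least) $p$ plus that of its image.

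Fix subspaces $V,V'$, each spanned by at most $k$ columns of $\mathbf D$. Let $Z$ be the semialgebraic set of counterexamples $(x,y,w)$ with $x\in V$, $y\in V'$, and $w$ admissible and satisfying (4).

Under (i), either (7) or (8) applies, and $k\le s-1$. Under (ii), (9) may apply instead, and it gives $\rho>4k-3$. So $Z$ is covered by two semialgebraic pieces:

- On the first, $\rho\ge4k-2$. The pairs $(x,y)$ form a set of real dimension at most $4k$.
- On the second, $\rho\ge4k-3$ and $|x[f]|=|y[f]|\ne0$ for some $f$. Doubling $x$ breaks this equality, so these pairs form a set of dimension at most $4k-1$.

For fixed $(x,y)$, the solutions $w$ at which the rank is at least $p$ have dimension at most $2W-p$, by the implicit function theorem. Both pieces therefore have dimension at most $2W+2$.

In a counterexample both signals are nonzero. They can be scaled together and rotated separately, so every nonempty fiber of $Z$ over $w$ has dimension at least three. The windows occurring in $Z$ thus have dimension at most $2W-1$ and form a null set. There are finitely many choices of $V,V'$, which completes the proof. ∎

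Suppose that $N\ge2W+L-1$ and that $L$ does not divide $W+1$; the latter holds when $L$ divides $W$. Then both signals in Theorem 2 are $s$-sparse and vanish on a section. The bound in (i) is therefore sharp, and the identity is a worst dictionary for this class of signals. We do not claim that the constant $1/8$ in (ii) is optimal.

## III. Recovery Algorithm

The proof of Theorem 1 is constructive once a starting section is available. Algorithm 1 tries each section as the start and checks the result against the data. Steps 1 and 2 below refer to that proof.

> **Algorithm 1: Recovery from quiet moves**
>
> **Input:** An admissible window and $|X_w|$, where $x$ satisfies (i) and (ii) of Theorem 1.
>
> **Output:** A signal $\hat x$ equivalent to $x$.
>
> Compute all $r_m$ and $\Delta_m$. Run the following trial for $m_0=0,\dots,M-1$, abandoning it if an operation is undefined.
>
> 1. If $r_{m_0}[0]=0$, set section $m_0$ to zero. Otherwise apply Step 1 to move $m_0$.
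> 2. For $m=m_0+1,\dots,m_0+M-1$:
>    - if $r_m[0]=0$, set section $m$ to zero;
>    - else, if (2) holds, extend section $m-1$ by Step 2;
>    - else, find the first $i\in[m,m+s-2]$ with $\Delta_{i+1}=\Delta_i$, apply Step 1 to move $i$, pad with zeros and restrict to $I_m$.
> 3. Form $\hat x$ by propagating relative phases along a spanning forest of the graph in Section II-A.
> 4. If $\hat x$ reproduces every $r_m$, return it.

Either $x$ vanishes on a section or, by (3), it has a quiet move. In the trial that starts there, Step 3 of the proof shows that every section is recovered up to a phase, so the final check succeeds. By Theorem 1, any trial that passes the check returns a signal equivalent to $x$.

Each section costs $O(W^2)$ operations, so the total is $O(MN\log N+M^2W^2)$. This count assumes exact arithmetic, including square roots and equality tests. We make no claim about noisy data.

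## IV. Examples

For $L=2$ and a real window $(w_0,w_1,w_2,w_3)$ with nonzero taps, the pair in Theorem 2 is, after a translation,
$$x=(w_3,0,w_1,0,0,\dots),\qquad y=(0,w_2,0,w_0,0,\dots).$$
In section $-1$ both windowed signals are impulses of height $w_2w_3$, and in section $1$ both are impulses of height $w_0w_1$. In section $0$ they are $(w_0w_3,0,w_1w_2,0)$ and its reversal.

Next take the parameters simulated in [1], namely $N=64$, $W=16$ and $L=2,4,8$. The square window cannot distinguish impulses at positions $0$ and $1$. A Hann window determines every signal with at most $7$, $3$ and $1$ nonzero samples, respectively, and no window reaches $8$, $4$ or $2$. These are worst-case limits, so they do not conflict with the recovery of denser random signals in [1].

## V. Conclusion

The ratio $W/L$ governs uniform sparse recovery from a downsampled STFT magnitude. In the identity basis, the largest guaranteed sparsity is exactly $\lfloor W/L\rfloor-1$, and standard tapered windows attain it with a direct algorithm. For signals with an empty section, almost every window attains the same level in any fixed dictionary. It remains open whether the empty section can be dropped without losing a constant factor, and how much noise can be tolerated near the threshold.
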